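# A sharp Cramér–Wold theorem for measures on Cantor sets in $\mathbb{R}^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projections in a given set of directions distinguish all compactly supported probability measures on $\mathbb{R}^d$ if and only if the set lies in no projective hypersurface. We ask which sets distinguish between measures with totally disconnected compact supports, and we answer the question completely for $d=3$. A set lying in a hypersurface does so if and only if its complex Zariski closure contains a curve with a non-real tangent at a real point. In every dimension, we also treat pairs of measures supported in a common product of Cantor sets, in arbitrary linear coordinates. An irreducible hypersurface with a nonsingular real point fails to distinguish some such pair exactly when it is hyperbolic.

*2020 Mathematics Subject Classification.* Primary 60E05; Secondary 35E05, 44A12, 14H20.

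*Key words and phrases.* Cramér–Wold theorem, Cantor sets, real algebraic curves, fundamental solutions, hyperbolic polynomials.

## 1. Introduction

Let $P$ and $Q$ be compactly supported probability measures on $\mathbb{R}^d$. By the Cramér–Wold theorem [4], they coincide once all their one-dimensional projections do. This paper asks whether fewer directions are enough when both supports are totally disconnected, for instance when they are Cantor sets.

For general compact supports the situation is well understood. Rényi [14] showed that in the plane any infinite set of directions is enough (see also [1]). In $\mathbb{R}^d$, Cuesta-Albertos, Fraiman and Ransford [5, Theorems 3.1 and 3.5] proved that a set is enough exactly when it lies in no projective hypersurface. Sharp stability estimates have recently been obtained by Cholaquidis [3].

Restricting the measures can change the answer. Heppes [8] treated measures with a bounded number of atoms, Gröchenig and Jaming [7] measures on quadrics, and Vandermeulen [18] measures of low rank. For finitely supported measures, it is enough that the directions lie in no finite union of hyperplanes, since one of them then separates the atoms. This weaker condition does not suffice in general [5, Example 3.4]. To our knowledge, the effect of total disconnectedness has not been studied.

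Do Cantor sets behave like finite sets, or like arbitrary compact sets? It turns out that they behave like neither. For example, among random vectors $(X_1,X_2,X_3)$ with totally disconnected compact support, the laws of
$$X_1+t^2X_2+(t^3+bt)X_3\qquad(t=1,2,3,\dots)$$
determine the joint law if and only if $b>0$. In §3 we give the exact criterion for an arbitrary set of directions in $\mathbb{R}^3$, and prove that it is sufficient.

Necessity takes more work. In §4 we reduce it to the existence of certain "walls", and in §§5–6 we construct them.

In §7 we turn to higher dimensions. There we obtain an exact criterion for irreducible hypersurfaces with a nonsingular real point and for products of Cantor sets, but we leave the general problem for $d\ge4$ open. Finally, §8 records a consequence for goodness-of-fit tests.

## 2. Preliminaries

The inner product $\langle\cdot,\cdot\rangle$ of $\mathbb{R}^d$ is extended bilinearly to $\mathbb{C}^d$. We write $B(a,r)$ for an open ball, and $c,C$ for positive constants that may change from line to line.

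Following [5], we let $\mathcal{E}(P,Q)$ be the set of $x\in\mathbb{R}^d$ such that $\langle x,\cdot\rangle$ has the same law under $P$ and $Q$. A *projective hypersurface* is the zero set in $\mathbb{R}^d$ of a non-constant real homogeneous polynomial. If $P,Q$ have compact support, then
$$\mathcal{E}(P,Q)=\Big\{x:\int\langle x,y\rangle^n\,d(P-Q)(y)=0\ \text{ for all } n\ge0\Big\}.\tag{1}$$

We regard non-zero vectors of $\mathbb{C}^3$ also as points of the complex projective plane. Suppose that $A\subset\mathbb{R}^3$ lies in a projective hypersurface. The Zariski closure of $A\setminus\{0\}$ in that plane is then the union of a finite set and a curve $\Gamma(A)$, possibly empty. Each irreducible component of $\Gamma(A)$ has infinitely many real points, and hence a real equation.

The *tangents* to a curve at a point are the tangent lines of its local branches there. We call a real point *elliptic* if at least one of its tangents is not a real line. An elliptic point of a real curve is necessarily singular. The simplest example is an isolated real node, with local equation $x_1^2+x_2^2+\dots=0$.

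We shall use three standard facts about totally disconnected compact sets [11]. A finite union of such sets is totally disconnected. On such a set, the locally constant functions are uniformly dense in the continuous ones. In the plane, such a set has connected complement.

## 3. A sharp theorem in $\mathbb{R}^3$

**Theorem 3.1.** *Let $P,Q$ be Borel probability measures on $\mathbb{R}^3$, and let $A$ be a subset of a projective hypersurface. Assume that:*

- *both $P$ and $Q$ have totally disconnected compact support;*
- *$\mathcal{E}(P,Q)$ contains $A$, and $\Gamma(A)$ has an elliptic point.*

*Then $P=Q$.*

*Remarks.* (i) The elliptic point may be far from all the observed directions (see Example 3.4).

(ii) The supports may have positive Lebesgue measure.

(iii) The proof shows that every signed measure with totally disconnected compact support, whose projections along $A$ vanish, is zero.

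(iv) The statement was suggested by the propagation of analytic singularities along leaves, due to Bony and Schapira [2], but the proof is elementary.

*Proof of Theorem 3.1.* Put $\sigma:=P-Q$ and $K:=\operatorname{supp}\sigma$. Let $K=K_0\cup K_1$ be a partition into compact sets, and let $\nu$ be the image of $\sigma|_{K_1}$ under $y\mapsto y_3$, where the axes are chosen so that the elliptic point is $(0,0,1)$. We shall show that $\nu$ has a real-analytic density near each $t\in\mathbb{R}$. Since $\nu$ has compact support, it is then zero. Thus $\sigma(K_1)=0$ for every such partition, and so $\sigma=0$.

Parametrize a branch with non-real tangent holomorphically by $\zeta(s)$, with third coordinate $1$. For some $q\ge1$,
$$\langle\zeta(s),y\rangle=y_3+s^qw_s(y),$$
where $w_s$ is a complex linear form in $(y_1,y_2)$ depending holomorphically on $s$. As the tangent is not real, $w_0$ maps $\mathbb{R}^2$ bijectively onto $\mathbb{C}$.

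The polynomials in (1) vanish on $\Gamma(A)$, so $\int G(y_3+s^qw_s)\,d\sigma=0$ for every polynomial $G$. Writing $[s^k]$ for the $k$-th Taylor coefficient, we deduce that, for each $j\geq 0$,
$$\sum_{k=0}^j\int\frac{G^{(j-k)}(y_3)}{(j-k)!}\,[s^{qk}]\,w_s^{\,j-k}\,d\sigma=0.$$
By approximation, this holds for all $G\in C^j(\mathbb{R})$.

Let $I$ be a compact interval centred at $t$. Let $\phi$ be a continuous function supported in $I$ and orthogonal to all polynomials of degree less than $n$. For $k\le n$, its $k$-fold primitive $\phi_k$ is supported in $I$, and $|\phi_k|\le\|\phi\|_\infty|I|^k/k!$. Taking $G=j!\,\phi_j$ for $j\le n$ and forming linear combinations, we obtain
$$\sum_{k=0}^n\int\phi_k(y_3)\,[s^{qk}]\,h^{(k)}(w_s)\,d\sigma=0\tag{2}$$
for every polynomial $h$ of degree at most $n$.

The sets $L_i:=w_0(K_i\cap\{y_3=t\})$ are disjoint and compact. Their union is totally disconnected, so it has arbitrarily small compact neighbourhoods with connected complement. By the Bernstein–Walsh theorem [13, §6.3], a function holomorphic near such a neighbourhood can be approximated on it by polynomials at a geometric rate. Hence there are $\rho>0$ and polynomials $h_n$ of degree at most $n$ such that
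$$|h_n|\le Ce^{-cn}\ \text{ within $3\rho$ of }L_0,\qquad |h_n-1|\le Ce^{-cn}\ \text{ within $3\rho$ of }L_1.$$

Choose $r>0$ so that $|w_s-w_0|<\rho$ on $K$ for $|s|\le r$. Then choose $I$ so short that $|I|\le\rho r^q/2$ and that $w_0$ maps $K_i\cap\{y_3\in I\}$ into the $\rho$-neighbourhood of $L_i$, for $i=0,1$. On $K\cap\{y_3\in I\}$, Cauchy's estimates give
$$\big|[s^{qk}]\,h_n^{(k)}(w_s)\big|\le Ce^{-cn}\,k!\,(\rho r^q)^{-k}\qquad(k\ge1).$$
Putting $h=h_n$ in (2), we conclude that
$$\Big|\int\phi\,d\nu\Big|\le Ce^{-cn}\|\phi\|_\infty.$$

Finally, identify $I$ with $[-1,1]$ and take $\phi(\cos\vartheta):=\sin((n+1)\vartheta)$ for $0\le\vartheta\le\pi$. This function has the required orthogonality. Thus $\nu$, transported to $(0,\pi)$, has geometrically decaying sine coefficients. It therefore has a real-analytic density near $t$. □

The next result shows that the hypothesis on $\Gamma(A)$ cannot be weakened. It is proved in §6.

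**Theorem 3.2.** *Let $S$ be a projective hypersurface in $\mathbb{R}^3$ such that $\Gamma(S)$ has no elliptic point. Then there are absolutely continuous probability measures $P,Q$ on $\mathbb{R}^3$ such that:*

- *both have totally disconnected compact support;*
- *$\mathcal{E}(P,Q)=S$;*
- *$P$ and $Q$ are mutually singular.*

**Corollary 3.3.** *The projections along a set $A\subset\mathbb{R}^3$ distinguish between all probability measures with totally disconnected compact support if and only if either $A$ lies in no projective hypersurface, or it lies in one and $\Gamma(A)$ has an elliptic point.*

*Proof.* Sufficiency follows from [5, Theorem 3.1] and Theorem 3.1 above. For necessity, let $S$ be the real cone over the Zariski closure of $A$. It is the common zero set of finitely many real forms, hence the zero set of a sum of suitable even powers of them. Also $\Gamma(S)=\Gamma(A)$. Now apply Theorem 3.2. □

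**Example 3.4.** *Let $b\in\mathbb{R}$, and let $A$ consist of infinitely many of the vectors $h_b(t):=(1,t^2,t^3+bt)$, $t\in\mathbb{R}$. Then $A$ has the property in Corollary 3.3 if and only if $b>0$.*

*Proof.* Here $\Gamma(A)$ is the irreducible cubic $x_1x_3^2=x_2(x_2+bx_1)^2$. Its only singular point is $(1,-b,0)$, where the tangents are given by $x_3^2=-b(x_2+bx_1)^2$. □

*Remark.* By duality, Corollary 3.3 also tells us when sums of functions $g(\langle x,\cdot\rangle)$, with $g$ continuous and $x\in A$, are dense in $C(K)$ for every totally disconnected compact $K\subset\mathbb{R}^3$. In this form, Theorem 3.2 is reminiscent of Rudin's Cantor set with non-trivial polynomial hull [15].

## 4. Cutting along walls

In this section $p$ is a real homogeneous polynomial of degree $m\ge1$ on $\mathbb{R}^d$, and $\mathcal{D}'_c$ is the space of compactly supported distributions. We call $f,g\in\mathcal{D}'_c$ *equivalent*, and write $f\sim g$, if $f-g\in p(\partial)\mathcal{D}'_c$. Equivalent distributions have the same projections along the zeros of $p$. A closed set $Z$ is *avoidable* for $p$ if every $f\in\mathcal{D}'_c$ is equivalent to a distribution whose support misses $Z$.

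**Lemma 4.1.** (a) *To prove that $Z$ is avoidable, it suffices to consider $f=\delta_a$ with $a\in Z$.*

(b) *A set avoidable for $p_1$ and for $p_2$ is avoidable for $p_1p_2$.*

(c) *A finite union of avoidable lines is avoidable.*

*Proof.* (a) Suppose that $T\sim\delta_0$ and that $a+\operatorname{supp}T$ misses $Z$. If $f$ is supported close enough to $a$, then $T*f\sim f$, and the support of $T*f$ misses $Z$. Now use a partition of unity.

(b) Write $f=p_1(\partial)u_1+g_1$ and $u_1=p_2(\partial)u_2+g_2$, where $g_1,g_2$ vanish near $Z$.

(c) When $Z$ is a line, we may dilate $T$ in (a), so that the new support is as close as we like to the old one. We can therefore clear the lines one at a time. □

A *wall* for $p$, with unit normal $N$, is a pair of disjoint closed sets $W_+,W_-$ such that:

- $W_\pm$ contains $\{y:\pm\langle N,y\rangle\ge1\}$;
- both sets are invariant under a lattice spanning $N^\perp$;
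- every $f\in\mathcal{D}'_c$ is equivalent to a distribution supported in $W_+\cup W_-$.

The wall is *flat* if $W_\pm$ are just the two half-spaces.

**Proposition 4.2.** *Suppose that $p$ has walls with linearly independent normals $N_1,\dots,N_d$. Then there is a real $f\in L^1(\mathbb{R}^d)$, with totally disconnected compact support, such that*
$$\int\langle x,y\rangle^nf(y)\,dy=\begin{cases}0&\text{if }n<m\text{ or }p(x)=0,\\ p(x)&\text{if }n=m.\end{cases}\tag{3}$$
*If the walls are flat, we can arrange that each set $\langle N_i,\operatorname{supp}f\rangle$ is nowhere dense.*

*Proof.* We first show how to make one cut. Let $N$ be one of the normals, let $g\in C_c^\infty$ be real, and let $t\in\mathbb{R}$ and $\gamma>0$. We claim that there is a real $g'\in C_c^\infty$ such that:

- $g'\sim g$ and $\|g'-g\|_1<\gamma$;
- $\operatorname{supp}g'$ lies within $\gamma$ of $\operatorname{supp}g$;
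- $\operatorname{supp}g'$ is the disjoint union of compact sets $K^\pm\subset\{\pm(\langle N,y\rangle-t)>-\gamma\}$.

We may take $t=0$. By periodicity, $\rho:=\operatorname{dist}(W_+,W_-)/3$ is positive. Choose smooth functions $\psi_i$, supported in balls $B(a_i,\rho)$, whose sum is $1$ on the slab $|\langle N,y\rangle|\le1$. Choose real $T_i\sim\delta_0$ with $a_i+\operatorname{supp}T_i\subset W_+\cup W_-$. These choices can be made periodically, with finitely many indices modulo the lattice. Define
$$\mathcal{R}g:=g+\sum_i(T_i-\delta_0)*(\psi_ig).$$
Then $\mathcal{R}g\sim g$. The support of $\mathcal{R}g$ lies within $\rho$ of $W_+\cup W_-$, and within a fixed distance of $\operatorname{supp}g$.

Apply $\mathcal{R}$ to $g_s(y):=g(sy)$, whose derivatives stay bounded as $s\to0$. The sum has $O(s^{1-d})$ non-zero terms, each of $L^1$-norm $O(1)$. So $g'(y):=(\mathcal{R}g_s)(y/s)$ satisfies $\|g'-g\|_1=O(s)$, and the claim follows for small $s$.

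Now start from $f_0:=p(\partial)\varphi$, where $\varphi\in C_c^\infty$ is real with integral $1$. This is essentially the example of [5, Theorem 3.5]. Enumerate the pairs $(N_i,t)$ with $t$ rational, and obtain $f_n$ from $f_{n-1}$ by making the $n$-th cut, with parameter $\gamma_n$ and pieces $K_n^\pm$. Let the $\gamma_n$ decrease so fast that
$$\sum_{k>n}\gamma_k<\min\big(\gamma_n,\tfrac13\operatorname{dist}(K_n^+,K_n^-)\big).$$
Then $f_n\to f$ in $L^1$. For each $n$, the support of $f$ splits into two disjoint compact sets, lying within $\gamma_n$ of $K_n^+$ and $K_n^-$ respectively. Any two points of the support are separated by one of these splittings, so the support is totally disconnected.

Each $f_n$ belongs to $p(\partial)\mathcal{D}'_c$. Integrating by parts and passing to the limit, we obtain (3) with a constant multiple of $p(x)$ in the second line. The constant is $(-1)^mm!$ for $f_0$, so it is non-zero for $f$ if $\sum\gamma_n$ is small. We divide by it.

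If the walls are flat, then $\operatorname{supp}f_n$ misses the $n$-th hyperplane. This remains true of $\operatorname{supp}f$ if the later $\gamma_k$ are small enough. □

## 5. Slicing a fundamental solution

We return to $\mathbb{R}^3$. A real homogeneous polynomial $p$ is *good* if it is irreducible over $\mathbb{C}$ and its curve $\Gamma_p$ has infinitely many real points, none of them elliptic. Until Corollary 5.4, $p$ is good and of degree $m\ge2$. A *solution* is a distribution $u$ with $p(\partial)u=0$. A real unit vector is *regular* if it is a nonsingular point of $\Gamma_p$.

Let $\xi$ be regular. A solution $u$ is *$\xi$-sliceable at $a$* if, for each $\eta\in(0,1)$, the point $a$ has an open neighbourhood $U$ with the following property. On every ball $B(b,r)\subset U$ there is a solution $v$ such that
$$v=u\ \text{ where }|\langle\xi,y-b\rangle|<\eta r,\qquad v=0\ \text{ where }|\langle\xi,y-b\rangle|>2\eta r.\tag{4}$$

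For a fixed $\eta$, this property passes to sums. It holds for a superposition of plane waves
$$u(y)=\int G(\langle x,y\rangle)\,d\mu(x),\tag{5}$$
where $G$ is a distribution on $\mathbb{R}$ and $\mu$ is a complex measure on the real zeros of $p$ within $\eta/4$ of $\xi$. Indeed, we obtain $v$ by inserting the factor $\chi(\langle x,y-b\rangle/(\eta r))$ in the integral, where $\chi\in C_c^\infty(-\frac74,\frac74)$ equals $1$ on $[-\frac54,\frac54]$.

The use of real characteristics to produce solutions with gaps in their support is related to work of Hörmander [9] and of Meise, Taylor and Vogt [12]. The polynomial inequality in the next proof is of a type due to Sadullaev [16].

**Lemma 5.1.** *A solution that is real-analytic near $a$ is $\xi$-sliceable at $a$ for every regular $\xi$.*

*Proof.* Choose coordinates with $p(0,0,1)\ne0$. Let $\omega$ be a compact arc of regular vectors, within $\eta/4$ of $\xi$, on which $x_1\neq0$. We claim that every homogeneous polynomial $g$ of degree $k$ is congruent modulo $p$ to one whose coefficients have absolute sum at most $C^{k+1}\max_\omega|g|$.

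The normalization of the curve $p(1,\theta,\tau)=0$ is a connected branched cover of the $\theta$-plane. Fix $r\geq 2$ so that $\omega$ and all multiple roots $\tau$ lie over $|\theta|<r$. The part of the cover over $|\theta|<2r$ is then connected.

Let $M(r)$ be the maximum of $|g(1,\theta,\tau)|$ on the curve over $|\theta|\le r$. The maximum of $\log|g|$ over the fibre is subharmonic in $\theta$, and at most $k\log|\theta|+O(1)$ at infinity. Hence $M(2r)\le2^kM(r)$. The two-constants theorem gives
$$M(r)\le\big(C^k\max_\omega|g|\big)^\beta M(2r)^{1-\beta},$$
with $\beta>0$ independent of $g$ and $k$. Therefore $M(r)\le C^k\max_\omega|g|$. The remainder of $g$ on division by $p$ has the form $\sum_{j<m}g_j(\theta)\tau^j$. Lagrange interpolation gives $|g_j|\le CM(r)$ on $|\theta|=r$, and Cauchy's estimates prove the claim.

If $u$ is an analytic solution, it follows that $|g(\partial)u(a)|\le C^{k+1}k!\max_\omega|g|$. By the Hahn–Banach theorem, there are measures $\mu_k$ on $\omega$ with $\|\mu_k\|\le C^{k+1}$ and $g(\partial)u(a)=k!\int g\,d\mu_k$. The Taylor series of $u$ becomes
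$$u(y)=\sum_{k\ge0}\int_\omega\langle x,y-a\rangle^k\,d\mu_k(x).$$
This converges normally near $a$, so we may insert the cut-off factor term by term. □

To handle the singular points of $\Gamma_p$, we need an auxiliary entire function.

**Lemma 5.2.** *Let $q,n\ge1$, let $\alpha:=2q/(2q-1)$, and let $\varepsilon_0,\dots,\varepsilon_{2q-1}\in\{0,1\}$. There is an entire function $\Psi$ such that:*

- *$\Psi(s)=O(s^n)$ at $0$, and $|\Psi(s)|\le C\exp(C|s|^{q\alpha})$ everywhere;*
- *$|\Psi(s)-\varepsilon_l|\le C\exp(-c|s|^{q\alpha})$ whenever $|\arg s-\pi l/q|\le c$.*

*Proof.* The function $\varphi(z):=\big(\int_{\mathbb{R}}e^{-t^{2q}+itz}\,dt\big)^2$ is entire, even, and non-negative on $\mathbb{R}$. Shifting the line of integration gives the classical estimate
$$|\varphi(z)|\le C\exp\big(-c|\operatorname{Re}z|^\alpha+C|\operatorname{Im}z|^\alpha\big)$$
(see [6, Chapter IV]). For $n<j\le n+2q$, the function $\int_0^st^{j-1}\varphi(t^q)\,dt$ therefore has the stated properties, with $\varepsilon_l$ replaced by $b_je^{i\pi jl/q}$, where $b_j>0$. The matrix of these limits is invertible, so a linear combination will do. □

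For $a\ne0$, we also write $a^\perp$ for the projective line $\langle a,\cdot\rangle=0$. Call a line *special* if it is a tangent to $\Gamma_p$ at a singular point, an inflectional tangent, or tangent at more than one point. There are finitely many special lines. A real unit vector is *admissible* if it lies neither on $\Gamma_p$ nor on a special line.

**Proposition 5.3.** *Let $N$ be admissible. On some slab $|\langle N,y\rangle|<h$ there is a distribution $\Phi$ with $p(\partial)\Phi=\delta_0$ such that, for each unit vector $a\perp N$:*

- *if $a^\perp$ is tangent to $\Gamma_p$ at a regular $\xi$, then $\Phi$ is $\xi$-sliceable at $a$;*
- *otherwise, $\Phi$ is real-analytic near $a$.*

The proof uses the analytic wave front set $WF_A$. Let $u$ be a distribution on $\mathbb{R}^2$ whose Fourier transform $F$ is integrable against some power of $1+|x|$, and let $a,x_0$ be unit vectors. Then $(a,x_0)\notin WF_A(u)$ if and only if
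$$\int_{\mathbb{R}^2}e^{i\lambda\langle y,z\rangle-\lambda\langle z-x,z-x\rangle/2}F(\lambda z)\,dz=O(e^{-c\lambda})\qquad(\lambda\to\infty),\tag{6}$$
uniformly for $(y,x)$ near $(a,x_0)$ (see [17] or [10, §9.6]). In this case we call $F$ *harmless at $(a,x_0)$*. If this holds for all $x_0$, then $u$ is analytic near $a$. We need three facts.

(W1) Harmlessness depends only on the values of $F$ far out in a conic neighbourhood of $x_0$. It holds if $F$ decays exponentially there. This is clear from (6).

(W2) Suppose that $F$ extends holomorphically far out in a complex conic neighbourhood of $x_0$, with
$$|F(z)|\le C|z|^C\exp\big(C|z|^{1-\alpha}|\operatorname{Im}z|^\alpha\big)$$
for some $\alpha>1$. Then $F$ is harmless at $(a,x_0)$ for every $a$. To see this, deform the contour in (6) to $z+it\psi(z)a$, where $0\le\psi\le1$ is a cut-off with small support, equal to $1$ near $x_0$. For small $t>0$ and $y$ near $a$, the integrand is at most a polynomial factor times $\exp(-\lambda(t\psi(z)+|z-x|^2)/2)$.

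(W3) If $F$ is homogeneous near $x_0$, then it is harmless at $(a,x_0)$ if and only if $(x_0,-a)\notin WF_A(F)$ [10, Theorem 8.4.18]. In particular, it is harmless unless $a\perp x_0$.

*Proof of Proposition 5.3.* Take $N=(0,0,1)$, and write the dual variables as $(x,\tau)\in\mathbb{R}^2\times\mathbb{R}$. We may suppose that $p$ is monic in $\tau$. Off finitely many lines, the roots $\tau_k(x)$ of $p(x,\cdot)$ are distinct. Let $H$ be the Heaviside function. For any weights $M_k(x)$, the function
$$V(x,y_3):=i^{1-m}\sum_{k=1}^m\big(H(y_3)-M_k(x)\big)\frac{e^{i\tau_ky_3}}{p_\tau(x,\tau_k)}\tag{7}$$
satisfies $p(ix,\partial_3)V=\delta(y_3)$. We shall choose the weights, and let $\Phi$ be the inverse Fourier transform of $V$ in $x$.

*Step 1: the weights.* For $|x|\le R_0$, where $R_0$ is large, all weights are $0$. For $|x|>R_0$, we begin with the *standard* weights: $M_k=1$ if $\operatorname{Im}\tau_k<0$, and $M_k=0$ otherwise.

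Fix a unit vector $x_0$, and rotate so that $x_0=(1,0)$. Write $x=\lambda(1,\theta)$ and $\tau_k=\lambda t_k$. For small $\theta$, the $t_k$ form clusters around the distinct roots $t^*$ of $p(1,0,\cdot)$. There are three types.

(a) *The root $t^*$ is non-real or simple.* The standard weights are then constant on the cluster.

(b) *The root $t^*$ is real and multiple, and $(1,0,t^*)$ is nonsingular.* The line $\theta=0$ passes through $N$, so it is an ordinary tangent. After changing the sign of $\theta$ if necessary, the cluster is $t(\pm\sqrt\theta)$, where $t(s)$ is a real power series with $t'(0)>0$. The function $p_\tau(1,s^2,t(s))$ has a simple zero at $0$.

(c) *The point $(1,0,t^*)$ is real and singular.* Its tangents are real, and $\theta=0$ is not one of them. By Puiseux's theorem, the cluster is given by
$$\theta=s^q,\qquad t_k(s)=t^*+b_ks^q+O(s^{q+1}),\qquad b_k\in\mathbb{R}.$$
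With $\alpha$ as in Lemma 5.2, it follows that $|\operatorname{Im}t_k|\le C|\theta|^\alpha$ for real $\theta$. This is the only place where the absence of elliptic points is used.

In case (c) we alter the weights. Near $0$, the standard weight of $t_k(s)$ is constant on each ray $\arg s=\pi l/q$. Let $\Psi_k$ be given by Lemma 5.2 for these constants, with $n$ exceeding the order of vanishing of every $p_\tau(1,s^q,t_k(s))$. In a narrow sector $|\theta|<\theta_0$, give the root $t_k(s)$ the weight
$$M_k:=\Psi_k(\lambda^{1/(q\alpha)}s),$$
and average the resulting expressions (7) over the $q$ solutions $s$ of $s^q=\theta$.

*Step 2: $\Phi$ is well defined.* Suppose that a group of roots is at distance more than $2$ from the others. The sum of $e^{i\tau_ky_3}/p_\tau$ over the group is a contour integral around the union of the unit discs centred at these roots, and $|p|\ge1$ on the contour. So, for $|y_3|\le1$, the sum is at most $C\max_k|e^{i\tau_ky_3}|$. This controls the region $|x|\le R_0$ and the clusters of type (a). A cluster of type (b) contributes $O(|\theta|^{-1/2})$, which is integrable.

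Consider type (c). If $\lambda|\theta|^\alpha\le1$, then the exponentials are bounded. The terms involving $H$ are handled by the contour integral, and $|M_k/p_\tau|\le C\lambda^C$ by the choice of $n$. If $\lambda|\theta|^\alpha\ge1$, then $1/|p_\tau|\le C\lambda^C$, and for $|y_3|<h$ we have
$$|H-M_k|\,|e^{i\tau_ky_3}|\le1+C\exp\big((Ch-c)\lambda|\theta|^\alpha\big).$$
This is bounded when $h$ is small.

Derivatives in $y_3$ cost only powers of $1+|x|$. Thus $\Phi$ exists on the slab. On each side of $y_3=0$ it is a smooth function of $y_3$, up to the boundary, with values in the tempered distributions.

*Step 3: analyticity.* Away from the origin, the Cauchy data $\partial_3^j\Phi$ $(0\le j<m)$ on the two sides of $y_3=0$ agree. The Fourier transforms of the data from below are constant multiples of
$$F_j:=\sum_kM_k\tau_k^j/p_\tau(x,\tau_k).$$
If the data are analytic near $a$, then so is $\Phi$, by the Cauchy–Kovalevskaya theorem and Holmgren's uniqueness theorem applied on each side.

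Fix $x_0$ and consider the contribution of each cluster to $F_j$. Away from the central ray of an altered sector, the alteration is exponentially small, so by (W1) we may ignore it. A cluster of type (a) then contributes a holomorphic homogeneous function, which is harmless by (W2).

For a cluster of type (c), each term is holomorphic in $s$, so the average is holomorphic in $\theta$. It is also holomorphic in $\lambda$ for small $|\arg\lambda|$. Put $z=\lambda(1,\theta)$. If $|\operatorname{Im}\theta|\le c|\theta|$, then the arguments of the $\Psi_k$ lie in the sectors of Lemma 5.2, and we get a polynomial bound. Otherwise $|\theta|\le C|\operatorname{Im}z|/|z|$, and the growth bound for $\Psi_k$ gives the estimate in (W2). So this contribution is harmless too.

By (W3), a cluster of type (b) is harmless unless $a\perp x_0$. In that event $a^\perp$ is the tangent line $\theta=0$. This proves the second assertion of the proposition.

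*Step 4: tangencies.* Suppose that $a^\perp$ is tangent at a regular $\xi$. As $N$ is admissible, there is just one cluster of type (b) over each of the two unit vectors $x_0\perp a$. Put $R_j(s):=t(s)^j/p_\tau(1,s^2,t(s))$. The cluster contributes $\lambda^{j+1-m}R_j(-i\sqrt{|\theta|})$ for $\theta<0$, and nothing for $\theta>0$.

For $0<\theta<\theta_1$ and $\lambda>R_0$, change the weight of one of the real roots $t(\pm\sqrt\theta)$ from $0$ to $1$. Near $\theta=0$, the contribution becomes
$$\lambda^{j+1-m}R_j\big(\sqrt{\theta-i0}\big)\qquad\text{or}\qquad\lambda^{j+1-m}R_j\big(-\sqrt{\theta+i0}\big).$$
These are boundary values from opposite half-planes. Their analytic wave front sets at $x_0$ therefore lie in opposite conormal rays [10, Theorem 8.4.8]. By (W3), one choice is harmless at $(a,x_0)$ for all $j$, and the change is harmless in all directions not orthogonal to $a$.

Making this change at both vectors $x_0$, we obtain a fundamental solution $\Phi'$ that is analytic near $a$. By (7), $\Phi-\Phi'$ is a sum of two terms of the form (5). In each, $G$ is a dilate of $\int_{R_0}^\infty e^{\pm i\lambda t}\lambda^{2-m}\,d\lambda$. The measure $\mu$ is finite because $\theta^{-1/2}$ is integrable, and it is carried within $\eta/4$ of $\xi$ if $\theta_1$ is small. Applying Lemma 5.1 to $\Phi'$ completes the proof. □

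**Corollary 5.4.** *Let $p$ be good, of degree $m\geq 1$, and let $e$ be a real unit vector such that $e^\perp$ meets $\Gamma_p$ in exactly $m$ distinct points. Then the line $\mathbb{R}e$ is avoidable.*

*Proof.* If $p=\langle n,\cdot\rangle$ is linear, then $\delta_a\sim\delta_{a+n}$ and $n\notin\mathbb{R}e$.

Let $m\ge2$. The line $e^\perp$ is not special, so it contains an admissible $N$. The corresponding $\Phi$ is analytic near $\pm e$. Choose a regular $\xi$ and $\eta>0$ with $4\eta<|\langle\xi,e\rangle|$. Lemma 5.1 gives solutions $v_\pm$ satisfying (4), with $u=\Phi$, on small balls centred at $\pm e$.

On a thin tube around $\mathbb{R}e$, the $v_\pm$ extend by zero to solutions, and $\Phi-v_+-v_-$ vanishes near the cross-sections at $\pm e$. Replace it by zero beyond these cross-sections, and cut it off in the transverse directions. We obtain $u\in\mathcal{D}'_c$ with $p(\partial)u=\delta_0$ near $\mathbb{R}e$. Now translate along the line and apply Lemma 4.1(a). □

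## 6. Construction of the walls

A whole slab need not be avoidable. We shall see that it becomes so once it is pierced by a periodic family of arbitrarily thin rods. The rods can then be cut using Corollary 5.4.

**Proposition 6.1.** *Let $p$ be a product of good polynomials. Then $p$ has a wall with normal $N$ for every unit vector $N$ outside some projective hypersurface.*

*Proof.* Let $\Gamma$ be the reduced curve of $p$. Take $N$ admissible for every non-linear factor, and lying neither on $\Gamma$ nor on a tangent at a singular point of $\Gamma$. Rotate so that $N=(0,0,1)$. For a linear factor $\langle n,\cdot\rangle$ we have $n_3\ne0$, so the whole slab $|y_3|\le1$ is avoidable. By Lemma 4.1(b), we may thus suppose that some factor is non-linear.

*Step 1: the rods.* Consider a non-linear factor. Let $\xi_1,\dots,\xi_J$, with $J\ge1$, be regular vectors for it, nonsingular on $\Gamma$, which represent among others all its real points whose tangent passes through $N$. Only finitely many lines through $\xi_j$ contain $N$ or fail to be transversal to $\Gamma$. So there is a further regular vector $\xi_0$ such that each line $\xi_0\xi_j$ misses $N$ and is transversal to $\Gamma$. Write this line as $e_j^\perp$, where $e_j$ is real with third coordinate $1$.

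Let $X$ be the union of the lines $\mathbb{R}e_j$, taken over all the non-linear factors. By Corollary 5.4 and Lemma 4.1, $X$ is avoidable for $p$. Choose a lattice $\Lambda$ spanning the horizontal plane, with no non-zero vector orthogonal to any of the $\xi_j$, including the $\xi_0$.

We claim that, for each $\epsilon\in(0,1)$, the pierced slab
$$Z:=\{y:|y_3|\le1,\ \operatorname{dist}(y,\Lambda+X)\ge\epsilon\}$$
is avoidable. By Lemma 4.1(b), it suffices to treat one non-linear factor, which we call $p$ in Steps 2 and 3. Call an element of $\mathcal{D}'_c$ *negligible* if it is equivalent to one whose support misses $Z$. Given $a\in Z$, we must show that $\delta_a$ is negligible.

For $0\le j\le J$, choose horizontal vectors $c_j$ with $\langle\xi_j,c_j\rangle=6\gamma$, where $\gamma\in(0,\epsilon/4)$ is so small that all $|c_j|<\epsilon/2$. A tilde will denote convolution with a fixed mollifier supported in $B(0,\gamma/2)$.

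*Step 2: closed chains of lines.* If $\ell$ is a non-horizontal line, let $\ell(t)$ be its point at height $t$. The *face* $F$ of an ordered pair $(\ell,\ell')$ is the surface swept out by the segments $[\ell(t),\ell'(t)]$ for $|t|\le2$. Let $\nu_F$ be its vector area measure, oriented to the left of these segments.

Consider a closed chain $\ell_0,\dots,\ell_n=\ell_0$. For $|y_3|\le2$, let $\kappa(y)$ be the winding number about $y$ of the polygon with vertices $\ell_i(y_3)$. Elsewhere put $\kappa=0$. By the Gauss–Green theorem, $\nabla\kappa=\sum_F\nu_F$ off the planes $y_3=\pm2$. By Leibniz's rule,
$$p(\partial)(\tilde\kappa w)=\tilde\kappa\,p(\partial)w+\mathcal{B}(\nabla\tilde\kappa,w),$$
where $\mathcal{B}$ is a fixed bilinear differential operator. Hence
$$\tilde\kappa\,p(\partial)w+\sum_F\mathcal{B}(\tilde\nu_F,w)\quad\text{is negligible}\tag{8}$$
for every distribution $w$ defined within distance $\gamma$ of the convex hull of the faces.

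*Step 3: the pierced slab.* A *post* is a line $z+\mathbb{R}e_j$, with foot $z\in\Lambda$ and $1\le j\le J$. For $0\le j\le J$, a *$j$-step* is a pair of posts on each of which $\langle\xi_j,\cdot\rangle$ is constant, the two constants differing by less than $\gamma$. Note that $\langle\xi_0,\cdot\rangle$ is constant on every post. In particular, a change of direction at a fixed foot is a $0$-step.

The form $\langle\xi_j,\cdot\rangle$ maps $\Lambda$ injectively onto a dense subgroup of $\mathbb{R}$. So the vectors $z\in\Lambda$ with $|\langle\xi_j,z\rangle|<\gamma$ generate $\Lambda$, and finitely many of them suffice. Consequently there is $L$ such that every horizontal path can be followed, to within distance $L$, by the feet of a chain of $j$-steps, consecutive feet being at most $L$ apart. For $j\ge1$ we use posts of direction $e_j$. Put
$$r:=L+2\max_j|e_j|+2,\qquad\eta:=2\gamma/r.$$

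Let $\Phi$ be given by Proposition 5.3. At each point of the horizontal unit circle, $\Phi$ is $\xi_j$-sliceable for some $j$. By Lemma 5.1, we can take $j=0$ at all but finitely many points. We may therefore divide the circle into finitely many closed arcs, each with a type $j$ and contained in an open set $U$ where (4) is available for $\xi_j$ and $\eta$. We can arrange that, of any two adjacent arcs, at least one has type $0$.

For large $R$, the distribution $\Phi_R(y):=R^{m-3}\Phi((y-a)/R)$ is defined on $|y_3|<3$, and $p(\partial)\Phi_R=\delta_a$. Follow the horizontal circle of radius $R$ about $(a_1,a_2,0)$ by a closed chain of posts, using $j$-steps along the arcs of type $j$. Changes of direction are made on the arcs of type $0$. For large $R$ we have $\tilde\kappa=1$ near $a$. By (8), it now suffices to prove that $\mathcal{B}(\tilde\nu_F,\Phi_R)$ is negligible for each face $F$ of this chain.

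Let $F$ belong to the $j$-step $(\ell,\ell')$, and let $z$ be the foot of $\ell$. As $R$ is large, $B(z,r)$ lies in the relevant set $a+RU$. So there is a solution $v$ on $B(z,r)$ such that
$$v=\Phi_R\ \text{ where }|\langle\xi_j,y-z\rangle|<2\gamma,\qquad v=0\ \text{ where }|\langle\xi_j,y-z\rangle|>4\gamma.$$
Apply (8) to $v$ and the closed chain $\ell,\ \ell',\ \ell'+c_j,\ \ell+c_j,\ \ell$. The first term of (8) is zero, and the four faces contribute as follows.

- On $F$ we have $|\langle\xi_j,y-z\rangle|<\gamma$, so its term equals $\mathcal{B}(\tilde\nu_F,\Phi_R)$.
- On the opposite face we have $\langle\xi_j,y-z\rangle>5\gamma$, so its term is zero.
- The other two faces lie within $\epsilon/2$ of a post, so the supports of their terms miss $Z$.

Thus $\mathcal{B}(\tilde\nu_F,\Phi_R)$ is negligible, and the claim is proved.

*Step 4: cutting the rods.* We return to the full product $p$. Since $X$ is avoidable, there is $T\sim\delta_0$ whose support misses $X$. After a dilation, this support lies in $B(0,\frac12)$ and misses all of $\Lambda+X$. Set
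$$Y:=\{|y_3|\ge1\}\cup\{\operatorname{dist}(y,\Lambda+X)\le\epsilon\}.$$
There is a constant $C_0$, independent of $\epsilon$, such that $Y\cap\{|y_3|\le\epsilon\}$ lies within $C_0\epsilon$ of $\Lambda$. Fix $\epsilon$ so small that the closed set
$$Y':=\Lambda+\operatorname{supp}T+\overline{B}(0,C_0\epsilon)$$
is disjoint from $Y$.

By the claim, every $f\in\mathcal{D}'_c$ is equivalent to some $g$ supported in $Y$. Choose $\chi\in C_c^\infty(-\epsilon,\epsilon)$ equal to $1$ on $[-\epsilon/2,\epsilon/2]$. Then
$$g\sim(1-\chi(y_3))g+T*(\chi(y_3)g).$$
The right-hand side is supported in the union of
$$W_+:=Y\cap\{y_3\ge\epsilon/2\}\qquad\text{and}\qquad W_-:=\big(Y\cap\{y_3\le-\epsilon/2\}\big)\cup Y'.$$
These two sets form a wall. □

*Proof of Theorem 3.2.* Let $p_0$ be a real equation for $\Gamma(S)$, with $p_0=1$ if the curve is empty. Its irreducible factors are good. Projectively, $S$ consists of the real zeros of $p_0$ and a finite set $S_0$.

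Choose three products $g_1,g_2,g_3$ of real linear forms, of the same positive degree, whose common zero set is $S_0$. Generic lines through the points of $S_0$ will do, or three non-concurrent lines if $S_0$ is empty. The polynomials $p_i:=p_0g_i^{\,i}$ have strictly increasing degrees, and their common real zero set is $S$.

Propositions 6.1 and 4.2 give functions $f_i$ satisfying (3) for $p_i$. Let $f:=f_1+f_2+f_3$. It has totally disconnected compact support and integral zero, and all its moments along $x\in S$ vanish. If $x\notin S$, let $i$ be the least index with $p_i(x)\ne0$. The moment of $f$ along $x$ of order $\deg p_i$ is then $p_i(x)\neq0$.

Take for $P$ and $Q$ the measures with densities proportional to $f^+$ and $f^-$. They are mutually singular, and $\mathcal{E}(P,Q)=S$ by (1). □

## 7. Extensions to higher dimensions

We do not know the analogue of Corollary 3.3 for $d\ge4$. However, some hypersurfaces are determining in every dimension $d\geq3$.

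**Theorem 7.1.** *Let $P,Q$ be probability measures on $\mathbb{R}^d$, where $d\ge3$, and let $A$ be a subset of a projective hypersurface in $\mathbb{R}^3$. Assume that:*

- *both $P$ and $Q$ have totally disconnected compact support;*
- *$\mathcal{E}(P,Q)$ contains $A\times\mathbb{R}^{d-3}$, and $\Gamma(A)$ has an elliptic point.*

*Then $P=Q$.*

*Proof.* Disintegrate $P-Q$ with respect to the last $d-3$ coordinates. This gives signed measures $\sigma_w$ on $\mathbb{R}^3$, almost all with totally disconnected compact support. For $x\in A$, the Fourier transform of $P-Q$ vanishes on $\mathbb{R}x\times\mathbb{R}^{d-3}$, so almost every $\sigma_w$ has zero projection along $x$. Using a countable dense subset of $A$, we see that almost every $\sigma_w$ has zero projection along all of $A$. Remark (iii) after Theorem 3.1 now gives $\sigma_w=0$ almost everywhere. □

For a smaller class of supports there is an exact criterion in all dimensions. Call a compact set $K\subset\mathbb{R}^d$ a *dust* if, for some basis $N_1,\dots,N_d$, every set $\langle N_i,K\rangle$ is nowhere dense. Equivalently, $K$ lies in a product of Cantor sets in suitable linear coordinates. Recall that a real homogeneous polynomial $p$ is *hyperbolic* if there is a real $N$ such that $p(N+ix)\ne0$ for all $x\in\mathbb{R}^d$.

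**Theorem 7.2.** *Let $S$ be the zero set in $\mathbb{R}^d$ of a non-constant real homogeneous polynomial $p$.*

(a) *If $p$ is hyperbolic, then there are mutually singular probability measures $P,Q$, supported in a common dust, with $\mathcal{E}(P,Q)=S$.*

(b) *Suppose that $p$ is irreducible over $\mathbb{C}$, has a real zero where $\nabla p\ne0$, and is not hyperbolic. If $P,Q$ are supported in a common dust and $\mathcal{E}(P,Q)\supset S$, then $P=Q$.*

*Proof.* (a) The vectors $N$ in the definition of hyperbolicity form an open cone. For each of them, $p(\partial)$ has a fundamental solution $\Phi$ supported in a cone $\langle N,y\rangle\ge c|y|$ [10, §§12.4–12.5]. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $f\in\mathcal{D}'_c$, the distribution $u:=\chi(\langle N,y\rangle)(\Phi*f)$ has compact support, and $f-p(\partial)u$ is supported in $\langle N,y\rangle\ge1$. So $p$ has flat walls with $d$ independent normals. Apply Proposition 4.2, and take positive and negative parts.

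(b) Let $\mathcal{V}$ be the complex zero set of $p$. Call a compactly supported signed measure $\sigma$ *null* if $\int e^{\langle\zeta,y\rangle}\,d\sigma(y)=0$ for all $\zeta\in\mathcal{V}$. The regular part of $\mathcal{V}$ is connected and dense. Hence an entire function vanishes on $\mathcal{V}$ if it vanishes on a non-empty open subset of $\mathcal{V}$, or at the real points near a real regular point. In particular, $P-Q$ is null.

Suppose that $\sigma$ is null and that its support misses a hyperplane with normal $N$. Let $\sigma_\pm$ be its restrictions to the two sides. As $p$ is not hyperbolic, there is $\zeta_0\in\mathcal{V}$ with $\operatorname{Re}\zeta_0=N$. For $\zeta\in\mathcal{V}$ near $\zeta_0$, the map $\langle\zeta,\cdot\rangle$ sends the supports of $\sigma_\pm$ into two disjoint closed rectangles in $\mathbb{C}$. The image of $\sigma$ annihilates polynomials. By Runge's theorem, it annihilates the function equal to $e^z$ on one rectangle and to $0$ on the other. It follows that $\sigma_+$ and $\sigma_-$ are null.

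Repeating this argument, we can partition the dust into finitely many arbitrarily small pieces, on each of which $P-Q$ is null and so has mass zero. Therefore $P=Q$. □

*Remark.* The quartic $x_1^4+x_2^4=x_3^4$ is nonsingular. It is not hyperbolic, since no real line meets it in more than two real points. So Theorem 3.2 supplies counterexamples for it on Cantor sets, while Theorem 7.2(b) shows that there are none on a dust. Flat walls would therefore not have sufficed in §6.

## 8. Application: testing along a curve of directions

The goodness-of-fit test of [5, §5] rejects a null law $P_0$ when $D_n(h)$ is large. Here $D_n(h)$ is the Kolmogorov distance between the projections along $h$ of $P_0$ and of the empirical measure of an i.i.d. sample of size $n$, and $h$ is drawn from a non-degenerate Gaussian law. For totally disconnected compact supports in $\mathbb{R}^3$, a well-chosen curve of directions is enough.

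**Corollary 8.1.** *Let $h_b(t)=(1,t^2,t^3+bt)$, and consider laws on $\mathbb{R}^3$ with totally disconnected compact support.*

(a) *Let $b>0$. If $P_0$ and the sampled law $Q$ are distinct laws of this kind, then, for all but finitely many $t$, we have $\liminf_nD_n(h_b(t))>0$ almost surely.*

(b) *Let $b\le0$. There are mutually singular laws $P_0,Q$ of this kind such that, for all $t$ and $n$, the statistic $D_n(h_b(t))$ has the same distribution under $Q$ as under $P_0$.*

*Proof.* In (a), Example 3.4 shows that the projections agree for only finitely many $t$, and the Glivenko–Cantelli theorem applies. For (b), apply Theorem 3.2 to the cubic of Example 3.4. □
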